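# The exact limit of row-wise discovery in high-dimensional Gaussian multivariate regression

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Covariates are tested against several responses at once in order to gain discoveries. We determine which covariates can be discovered from $n$ observations when $s$ out of $p$ are active, up to $o(s)$ covariates and an arbitrarily small relative change in $n$. They form the set that minimizes an explicit penalized log-determinant. The model is Gaussian, $s\to\infty$ with $s\le p^{1-\beta}$ for some $\beta>0$, the active covariates occupy random positions, and the covariates have a well-conditioned, approximately sparse precision matrix. The nonzero coefficients and the error covariance are arbitrary. No procedure controlling the false discovery proportion can go beyond this set, even if it knows everything except the positions. If $s=o(n)$ and the number of responses is $o(\log p)$ and at most $s$, a penalized Wilks criterion finds the set without knowing any parameter. For a fixed number of responses, $n$ of order $s\log p$ and bounded signal-to-noise ratio, a polynomial-time iteration of inverse regressions finds an explicit subset. This subset is essentially the whole set for isotropic normal effects below a stated signal-to-noise ratio. When the covariance of the covariates is known, both procedures can be calibrated to control the false discovery rate in finite samples.

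*Some key words*: False discovery rate; Inverse regression; Multiple phenotypes; Optimal power; Row-wise multiple testing; Submodularity.

## 1. INTRODUCTION

Genomic studies commonly record several related traits on each subject and search for the variants or regulators that act on any of them. With $D$ traits, $p$ covariates and $n$ subjects, the usual model is

$$Y_{n\times D}=X_{n\times p}B_{p\times D}+\Upsilon_{n\times D},\tag{1}$$

where the rows of $\Upsilon$ have covariance $\Psi$. Only $s$ rows of $B$ are nonzero, and we call them $b_1^T,\dots,b_s^T$. The aim is to reject as many false hypotheses as possible among

$$H_{0,i}:B_{i,\cdot}=0\qquad(i=1,\dots,p)\tag{2}$$

while keeping the proportion of false discoveries small.

Xia et al. (2018) tested (2) with chi-squared statistics built from the group lasso and inverse regression. They proved error rate control for fixed $D$, using estimation bounds that hold when $s=o(n^{1/3}/\log p)$, and found by simulation that joint testing is much more powerful than testing each response separately. Their examples lie far from that sparsity range. In their ovarian cancer analysis $n=125$, $p=3132$ and 25 covariates are selected, so $s\log(p/s)$ is about equal to $n$. At this scale the tests do not decouple, because every effect that is missed acts as noise for the others. We ask how much joint testing can then discover.

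Optimal multiple testing is well understood for independent statistics (Sun & Cai, 2007; Nie & Wu, 2023; Abraham et al., 2024). In regression with one response, Ji & Zhao (2014) obtained optimal rates for rare and weak signals, and Hidmi & Weinstein (2026) identified the best rule within a class based on lasso statistics. With several responses, Obozinski et al. (2011) found the sample size at which the group lasso recovers the whole support. Bellec & Romon (2021) gave chi-squared inference for one row under conditions that include $s\{D+\log(p/s)\}=o(n)$.

The closest results come from information theory and concern independent covariates. Jin & Rao (2013) derived a log-determinant threshold for recovering the whole support when $s$, $D$ and the coefficients are fixed. Motahari & Khandani (2011) described the largest decodable subset of a fixed collection of transmitters by a submodular minimization, and the form of our answer is anticipated there. For one response, Reeves & Gastpar (2012) and Scarlett & Cevher (2017) gave upper and lower bounds for partial recovery that do not meet in general. Reeves et al. (2019) proved an all-or-nothing law for equal coefficients, $s\ll p^{1/2}$ and large signal-to-noise ratio. Luneau et al. (2020) found the limiting mean squared error for a known, finitely supported prior and nearly linear sparsity.

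We show that the discoverable effects are those in the set $H\subset\{1,\dots,s\}$ that minimizes

$$n\log\det\Big(\Psi+\sum_{j\notin H}b_jb_j^T\Big)+2|H|\log(p/s).\tag{3}$$

The setting is Gaussian, with randomly placed effects and the conditions on sparsity and design given in § 2.3. Theorem 1 shows that an oracle knowing $\Psi$, the design covariance and every $b_j$ finds essentially nothing outside this set. Theorem 2 shows that a procedure knowing none of them finds essentially all of it, provided that $s=o(n)$, $D=o(\log p)$ and $D\le s$. Neither theorem restricts the sizes or directions of the effects. To our knowledge such a characterization is new even for one response and independent covariates. Under further restrictions, Theorem 3 gives a guarantee for a polynomial-time algorithm, and Theorem 4 adds finite-sample false discovery rate control when the design covariance is known. In § 4 we use these results to compute the gain from joint testing.

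## 2. THE DISCOVERABLE SET

### 2.1. Notation and definitions

The rows of $X$ are independent $N(0,\Sigma)$ vectors. The rows of $\Upsilon$ are independent $N(0,\Psi)$ vectors, independent of $X$. Both covariance matrices are positive definite, and $\Omega=\Sigma^{-1}$. Write $[s]=\{1,\dots,s\}$.

The effects $b_1,\dots,b_s\in\mathbb R^D$ are deterministic. They are placed by a uniformly random injection $\pi:[s]\to[p]$, independent of $(X,\Upsilon)$. Thus $B_{\pi(j),\cdot}=b_j^T$, the other rows vanish, and $\mathcal H_1=\pi([s])$ is the set of active covariates. When $\Sigma=I$, the performance of a procedure that treats the covariates symmetrically does not depend on $\pi$, so for such procedures our results hold for every fixed placement.

A procedure is a possibly randomized set $\mathcal R\subset[p]$ computed from $(X,Y)$. Its false discovery proportion is $\mathrm{FDP}=|\mathcal R\setminus\mathcal H_1|/(|\mathcal R|\vee1)$, its false discovery rate is $E(\mathrm{FDP})$, and its power is $|\mathcal R\cap\mathcal H_1|/s$.

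For $F\subset[p]$, let $X_F$ contain the columns of $X$ indexed by $F$. Let $\Pi_F$ be the projection onto their span, and let $R_F=(I-\Pi_F)Y$. We write $|\cdot|$ for cardinality, the Euclidean norm and the Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\preceq$ for the semidefinite order. Limits are taken as $p\to\infty$, and every parameter may depend on $p$ unless it is called fixed or constant. Put $\lambda=\log(p/s)$.

### 2.2. Construction of the discoverable set

For $H\subset[s]$ define

$$V_H=\Psi+\sum_{j\notin H}b_jb_j^T .$$

This is the noise covariance left when the effects in $H$ have been removed and the covariates are independent. For real $m>0$, let $\mathcal D_m$ be the union of all minimizers of $m\log\det V_H+2\lambda|H|$. Define also

$$\mathcal T_m(H)=\{j\in[s]:m\,b_j^TV_H^{-1}b_j>2\lambda\}.$$

The map $\mathcal T_m$ preserves inclusion. Its iterates from the empty set therefore increase to a fixed point $\mathcal A_m$, which is contained in every $H$ satisfying $\mathcal T_m(H)\subset H$.

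**PROPOSITION 1.** *(i) The set $\mathcal D_m$ is itself a minimizer, and it increases with $m$.*

*(ii) We have $\mathcal T_m(\mathcal D_m)=\mathcal D_m$, and hence $\mathcal A_m\subset\mathcal D_m$.*

*(iii) Replacing the responses by fewer, linearly independent combinations of them cannot add any element to $\mathcal D_m$.*

By (ii), the effects outside $\mathcal D_m$ are exactly those inside an ellipsoid, whose shape is set by the error covariance together with those same effects. Several ellipsoids may be self-consistent in this way, and (3) selects among them. By (iii), the set for the joint analysis contains the set for each single response and for any fixed linear summary.

### 2.3. Asymptotic limit on power

We use the following conditions.

*Condition* 1. We have $s\to\infty$, and $s\le p^{1-\beta}$ for a constant $\beta>0$.

*Condition* 2. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[1/\kappa,\kappa]$ for a constant $\kappa\ge1$. There is a symmetric matrix $\Omega^0$ with at most $p^{o(1)}$ nonzero entries in each row such that $\|\Omega-\Omega^0\|\to0$.

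Condition 2 covers well-conditioned banded covariance or precision matrices, autoregressive designs, blocks of size $p^{o(1)}$ and graphical models of degree $p^{o(1)}$. Neighbouring covariates may have correlations that do not vanish.

**THEOREM 1.** *Assume Conditions 1 and 2, with $n$, $D$, $\Psi$ and $b_1,\dots,b_s$ arbitrary. Fix $\eta>0$ and let $U=[s]\setminus\mathcal D_{(1+\eta)n}$. There is a sequence $\delta_p\to0$ such that every procedure $\mathcal R$, even one that knows $\Sigma$, $\Psi$ and $b_1,\dots,b_s$, satisfies*

$$E|\mathcal R\cap\pi(U)|\le\delta_p\,(s\,E|\mathcal R|)^{1/2}.\tag{4}$$

*In particular, if $\mathrm{pr}(\mathrm{FDP}\le\alpha)\to1$ for a fixed $\alpha<1$, then $|\mathcal R\cap\pi(U)|=o_p(s)$.*

*Remark* 1. The bound does not depend on $\alpha$, so tolerating a larger fixed proportion of false discoveries does not enlarge the discoverable set. Control of the false discovery rate alone would not give the last conclusion, since one could reject everything with probability $\alpha$; see Nie & Wu (2023) on such randomization.

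The proof compares the true placement with a draw from the posterior. It uses the planting argument of Achlioptas & Coja-Oghlan (2008), in the manner of Mossel et al. (2023).

## 3. MULTIPLE TESTING AT THE LIMIT

### 3.1. A penalized Wilks criterion

Fix $\eta\in(0,1]$ and put $n_-=n/(1+2\eta/\beta)$. Let $\hat F$ minimize

$$n\log\det(R_F^TR_F)+2|F|\log(p^{1+\eta}/|F|)\tag{5}$$

over all $F\subset[p]$ with $|F|\le\eta n/7$, the penalty being zero for the empty set. Reject $H_{0,i}$ for $i\in\hat F$. Up to a constant, the first term is $n$ times the logarithm of Wilks' lambda. The penalty is of the type studied by Birgé & Massart (2001) and Chen & Chen (2008). The procedure uses no knowledge of $s$, $\beta$, $\Sigma$, $\Psi$ or the effects.

*Condition* 3. We have $s=o(n)$, $D=o(\log p)$ and $D\le s$.

**THEOREM 2.** *Under Conditions 1–3, for arbitrary $\Psi$ and $b_1,\dots,b_s$,*

$$|\hat F\setminus\mathcal H_1|=o_p(s),\qquad|\pi(\mathcal D_{n_-})\setminus\hat F|=o_p(s).$$

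*If $\liminf|\mathcal D_{n_-}|/s>0$, the false discovery proportion therefore tends to zero in probability.*

Since $\eta$ is arbitrary, Theorems 1 and 2 match. Given any fixed percentage of extra observations and a small enough $\eta$, criterion (5) finds all but $o_p(s)$ of the active covariates found by any oracle that controls the false discovery proportion.

### 3.2. A polynomial-time algorithm

Minimizing (5) requires a search over subsets. The following algorithm instead repeats a row-wise chi-squared test on successive residuals. Following Xia et al. (2018), it treats each covariate as the response in an inverse regression.

*Step* 1. Set $F=\emptyset$.

*Step* 2. For each $i\notin F$, regress $X_{\cdot,i}$ on $R_F$ and record the fitted sum of squares

$$T_i=X_{\cdot,i}^TR_F(R_F^TR_F)^{-1}R_F^TX_{\cdot,i}.$$

Find the largest $k$ for which the $k$th largest $T_i$ exceeds $2\log(p^{1+\eta}/k)$, taking $k=0$ if there is none. Add the $k$ covariates with the largest $T_i$ to $F$.

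*Step* 3. If $|F|>n/2$, stop and reject nothing. Otherwise, return to Step 2 if that step reduced $\log\det(R_F^TR_F)$ by more than $\eta/8$.

*Step* 4. Let $\hat B$ be the least squares coefficient matrix of $Y$ on $X_F$, and let $\hat V=R_F^TR_F/n$. Reject the hypotheses in

$$\check F=\{i\in F:n\hat B_{i,\cdot}\hat V^{-1}\hat B_{i,\cdot}^T>\eta\log p\}.$$

Stagewise thresholding of residual correlations goes back to Donoho et al. (2012). For one response and independent covariates, recursions like the one defining $\mathcal A_m$ describe the decoders of Joseph & Barron (2014) and Takeuchi (2025).

*Condition* 4. The dimension $D$ is fixed, $s\log p=O(n)$, and $n\sum_jb_j^T\Psi^{-1}b_j=O(s\log p)$.

When $n$ is of order $s\log p$, the last requirement says that the total signal-to-noise ratio is bounded.

**THEOREM 3.** *Under Conditions 1, 2 and 4,*

$$|\check F\setminus\mathcal H_1|=o_p(s),\qquad|\pi(\mathcal A_{n_-})\setminus\check F|=o_p(s).$$

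The algorithm therefore has the guarantee of Theorem 2 whenever $|\mathcal D_{n_-}\setminus\mathcal A_{n_-}|=o(s)$.

### 3.3. Finite-sample error rate control

Theorems 2 and 3 say nothing about the false discovery proportion when only $o(s)$ discoveries are made. If $\Sigma$ is known, the knockoff method (Barber & Candès, 2015; Candès et al., 2018) supplies error rate control for every $B$.

Let $c_0$ be the smallest eigenvalue of $\Sigma$. Without looking at $Y$, generate $\tilde X$ so that the rows of $(X,\tilde X)$ are independent centred normal vectors with covariance

$$\begin{pmatrix}\Sigma&\Sigma-c_0I\\ \Sigma-c_0I&\Sigma\end{pmatrix}.\tag{6}$$

Run either procedure on these $2p$ columns, with its penalties and thresholds unchanged and ties broken at random. Let $\mathcal R_+$ be the set of covariates selected without their copies, and let $\mathcal R_-$ be the set of copies selected without their originals. Report $\mathcal R_+$ if $1+|\mathcal R_-|\le\alpha|\mathcal R_+|$, and report nothing otherwise.

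**THEOREM 4.** *Let $\Sigma$ be known, $D\le n/4$ and $\alpha\in(0,1)$ be fixed. Each calibrated procedure has false discovery rate at most $\alpha$, for all $n$, $p$, $\Psi$ and every fixed $B$, sparse or not. Under the conditions of Theorem 2 or Theorem 3, respectively, it also satisfies the conclusions of that theorem.*

## 4. THE GAIN FROM JOINT TESTING

### 4.1. Effects of equal size

Assume Conditions 1 and 2. Let $D$ and $\rho>0$ be fixed, let $\Psi=I$, and let every entry of every $b_j$ equal $\pm(\rho/s)^{1/2}$. Each response then has signal-to-noise ratio $\rho$.

Consider two sign patterns. In the first, all the $b_j$ are equal. In the second, they are divided equally among the rows of a $D\times D$ Hadamard matrix. In both, criterion (3) is a sum over orthogonal directions of strictly concave functions of the number of effects omitted. The optimal power therefore jumps from zero to one at a critical sample size, given in Table 1.

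Table 1. *Critical values of $n/(2s\lambda)$*

| Analysis | Limit for all procedures | Sufficient for § 3.2 |
|---|---|---|
| Each response separately | $1/\log(1+\rho)$ | $(1+\rho)/\rho$ |
| Joint, equal rows | $1/\log(1+D\rho)$ | $(1+D\rho)/(D\rho)$ |
| Joint, Hadamard rows | $1/\{D\log(1+\rho)\}$ | $(1+\rho)/(D\rho)$ |

Joint testing divides the required sample size by $D$ when the effects share their support but differ in direction. When the effects are identical across responses, the gain is only logarithmic in $D$. Obozinski et al. (2011) and Jin & Rao (2013) found a similar contrast for recovery of the whole support.

### 4.2. Normally distributed effects

Let $G_k$ be the $\chi^2_k$ distribution function.

**COROLLARY 1.** *Assume Conditions 1 and 2, fix $D$ and $\rho>0$, and let $n/(2s\lambda)\to\tau\in(0,\infty)$. Let the $b_j$ be independent $N(0,\rho\Psi/s)$ vectors, independent of $(\pi,X,\Upsilon)$. Suppose that*

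$$\rho\{DG_{D+2}'(D)-G_{D+2}(D)\}<1.\tag{7}$$

*Then the equation*

$$\tau\rho x=1+\rho G_{D+2}(x)\tag{8}$$

*has a unique positive root $x$, and the optimal power is $1-G_D(x)$ in the following sense. Fix $\varepsilon>0$.*

*(i) Any procedure with $\mathrm{pr}(\mathrm{FDP}\le\alpha)\to1$ for a fixed $\alpha<1$ has power at most $1-G_D(x)+\varepsilon$, with probability tending to one.*

*(ii) For small enough $\eta$, the algorithm of § 3.2 has power at least $1-G_D(x)-\varepsilon$ with probability tending to one, and its false discovery proportion tends to zero in probability.*

The proportion of variance explained is $\rho/(1+\rho)$. Inequality (7) holds if this proportion is at most 0.95 for $D=1$, 0.66 for $D=10$ and 0.58 for $D=16$.

As an illustration, take $D=10$, $\rho=1$ and $\tau=0.14$. The optimal power is 0.47, whereas ten separate analyses together reach less than 0.002. Treating all other effects as noise, which replaces the right-hand side of (8) by $1+\rho$, gives 0.16. Ignoring them, which replaces it by 1, gives the unattainable value 0.71. These figures are values of the limiting formula, and convergence to them may be slow.

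*Remark* 2. We do not know whether a polynomial-time procedure can reach $\mathcal D_n$ when it is much larger than $\mathcal A_n$. We have not shown that the bound of Theorem 1 is attainable when $D$ is of order $\log p$ or larger, and we have not treated non-Gaussian data.

## APPENDIX

### Technical lemmas

Write $L=\log p$, so that $\beta L\le\lambda\le L$. The sets $\mathcal D_m$ and $\mathcal A_m$ and both procedures are unchanged by invertible linear maps of the responses. We therefore take $\Psi=I$. The letters $c$ and $C$ denote positive constants that may depend on $\eta$ and on the constants in the conditions. Terms written $o(\cdot)$ are uniform over the sets involved. Put

$$M_H=V_H-I,\qquad g(H)=\tfrac n2\log\det V_H,\qquad f_\mu(H)=g(H)+\mu|H|.$$

Then $\mathcal D_{n\lambda/\mu}$ is the union of the minimizers of $f_\mu$, and $\min f_\mu\le f_\mu([s])=\mu s$.

Join $i$ and $i'$ by an edge if $\Omega^0_{i,i'}\ne0$, and let $d=p^{o(1)}$, $d\ge1$, bound the degrees of this graph. Choose integers $r\to\infty$ with $(d+1)^r=p^{o(1)}$. Let $N_j$ be the ball of radius $r$ about $\pi(j)$, and let $\mathcal N=\bigcup_jN_j$. Then

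$$0\le\log(|\mathcal N|/s)=o(L).\tag{A1}$$

Let $J$ be the set of labels $j$ for which $N_j$ meets another ball $N_{j'}$. For every $j$,

$$\mathrm{pr}(j\in J)\le s(d+1)^{2r}/(p-1)\to0.$$

We may therefore work on an event, of probability tending to one, on which $|J|=o(s)$.

Call $j$ *clean* for $F\subset[p]$ if $j\notin J$ and $N_j\cap F=\emptyset$. Let $H(F)$ be the set of labels that are not clean, and let $H'(F)=J\cup\pi^{-1}(F)$, a subset of $H(F)$.

Given $\pi$, the conditional covariance of a row of $Y$ given $X_F$ is $I+C_F$, where

$$C_F=B_{F^c}^T(\Omega_{F^c,F^c})^{-1}B_{F^c}$$

and $B_{F^c}$ contains the rows of $B$ outside $F$. Put $\gamma(F)=\frac n2\log\det(I+C_F)$.

**LEMMA A1.** *Under Conditions 1 and 2, there is a deterministic sequence $\delta\to0$ such that, for every $\pi$,*

*(a) $C_F\succeq(1-\delta)C_{F\cap\mathcal N}$ for all $F$;*

*(b) $\gamma(F)\ge(1-\delta)[(1-\kappa^{-1})g\{H(F)\}+\kappa^{-1}g\{H'(F)\}]\ge(1-\delta)g\{H(F)\}$ for all $F$;*

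*(c) $\gamma\{\pi(H)\}\le(1+\delta)g(H)$ for all $H\supset J$.*

*Proof.* We approximate inverses by polynomials, as in Demko et al. (1984). Let

$$P(x)=\frac1{2\kappa}\sum_{l=0}^r\Big(1-\frac x{2\kappa}\Big)^l,\qquad Q_F=P(\Omega^0_{F^c,F^c}).$$

For large $p$, all principal submatrices of $\Omega^0$ have eigenvalues in $[1/(2\kappa),2\kappa]$. On that interval $P(x)\to1/x$ uniformly. Hence

$$\max_F\|Q_F-(\Omega_{F^c,F^c})^{-1}\|\to0.\tag{A2}$$

These matrices have eigenvalues bounded away from zero, so $C_F$ lies between $\{1\pm o(1)\}B_{F^c}^TQ_FB_{F^c}$ in the semidefinite order.

An entry of $Q_F$ is a sum over walks of length at most $r$ that avoid $F$. Column $\pi(j)$ of $Q_F$ is therefore supported in $N_j$, and it depends on $F$ only through $F\cap N_j$. This proves (a). It also gives

$$B_{F^c}^TQ_FB_{F^c}=\sum_{j\notin H'(F)}(Q_F)_{\pi(j),\pi(j)}\,b_jb_j^T+\Delta_F,\tag{A3}$$

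where $\Delta_F\succeq0$ involves only those $j\in J$ with $\pi(j)\notin F$.

By (A2), every coefficient in the sum is at least $\kappa^{-1}-o(1)$. For clean $j$ the coefficient equals $(Q_\emptyset)_{\pi(j),\pi(j)}=1+o(1)$. Consequently

$$C_F\succeq\{1-o(1)\}\{(1-\kappa^{-1})M_{H(F)}+\kappa^{-1}M_{H'(F)}\},$$

and $C_{\pi(H)}\preceq\{1+o(1)\}M_H$ for $H\supset J$. Parts (b) and (c) follow because $M\mapsto\log\det(I+M)$ is increasing, concave and zero at zero. $\square$

In the next three lemmas $\pi$ is held fixed. Let $q_F$ be the true conditional density of $Y$ given $X_F$, evaluated at the data. Put $q_*=q_{[p]}$ and $\ell(F)=\log(q_*/q_F)$.

**LEMMA A2.** *Let $F_1\subset F$ and $\Delta=\gamma(F_1)-\gamma(F)$. Suppose that $I+C_F\succeq(1-\varrho^2)(I+C_{F_1})$ for some $\varrho\in[0,1]$. If $t>0$, $t^2\varrho^2\le1/2$ and $x>0$, then*

$$\mathrm{pr}\{|\ell(F_1)-\ell(F)-\Delta|>2t\Delta+x/t\}\le2e^{-x}.$$

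*Proof.* Let $1-\varrho_l^2$ $(l=1,\dots,D)$ be the eigenvalues of $(I+C_{F_1})^{-1}(I+C_F)$, so that $\varrho_l\le\varrho$. Diagonalize the two conditional covariances simultaneously. Each observation and each coordinate $l$ then contribute an independent term

$$-\tfrac12\log(1-\varrho_l^2)+(y^2-e^2)/2$$

to $\log(q_F/q_{F_1})$. Here $y$ and $e$ are the two standardized residuals, and their correlation is $(1-\varrho_l^2)^{1/2}$.

The variables $y+e$ and $y-e$ are independent. Thus $(y^2-e^2)/2$ is $\varrho_l$ times a product of two independent standard normal variables. Its cumulant generating function at $\pm t$ is $-\frac12\log(1-t^2\varrho_l^2)\le t^2\varrho_l^2$. Since $n\sum_l\varrho_l^2\le2\Delta$, Chernoff's bound gives the result. $\square$

For $F_1\subset\mathcal N$, put $x(F_1)=2s+|F_1|\log(|\mathcal N|/s)$. By (A1) and the binomial theorem,

$$x(F_1)=o(L)(s+|F_1|),\qquad\sum_{F_1\subset\mathcal N}e^{-x(F_1)}\le e^{-s}.\tag{A4}$$

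**LEMMA A3.** *Under Conditions 1 and 2, with probability tending to one,*

$$\ell(F)\ge\{1-o(1)\}\gamma(F)-o(L)(s+|F|)\quad\text{for all }F\subset[p],$$

$$\ell(F)\le\{1+o(1)\}\gamma(F)+o(L)(s+|F|)\quad\text{for all }F\subset\mathcal N.$$

*Proof.* Enlarge $\delta\to0$ in Lemma A1 so that also $x(F_1)\le\delta L(s+|F_1|)$. Apply Lemma A2 to the pairs $F_1\subset[p]$ with $F_1\subset\mathcal N$, taking $\varrho=1$, $t=\delta^{1/2}$ and $x=x(F_1)$. By (A4), both inequalities hold for all subsets of $\mathcal N$.

For general $F$, let $F_1=F\cap\mathcal N$. Lemma A1(a) allows $\varrho^2=\delta$, and by concavity it gives $\Delta\le\delta\gamma(F_1)$. Take $t=(2\delta)^{-1/2}$ and $x=s+|F|L$, for which $\sum_Fe^{-x}\le e^{1-s}$. With probability tending to one, for all $F$,

$$\ell(F_1)-\ell(F)\le C\delta^{1/2}\{\gamma(F_1)+s+|F|L\}.$$

Combine this with the lower bound for $\ell(F_1)$ and with $\gamma(F_1)\ge\gamma(F)$. $\square$

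Let $\hat q_F$ be the normal likelihood for the regression of $Y$ on $X_F$, maximized over the coefficients and the error covariance. Put $W_F=\log(\hat q_F/q_F)\ge0$.

**LEMMA A4.** *Fix $t\in(0,1)$. If $n$ is large and $|F|+D\le(1-t)n/2$, then $\log E\exp(tW_F)\le C_tD(|F|+D)$.*

*Proof.* The regression on $X_F$ is correctly specified. With $Z$ an $n\times D$ standard normal matrix independent of $X_F$, we therefore have

$$2W_F=|Z|^2-nD-n\log\det\{Z^T(I-\Pi_F)Z/n\}.$$

Gram–Schmidt orthogonalization gives $W_F=\sum_{l=1}^D\{c_l/2+\phi(a_l)\}$, where $\phi(a)=\{a-n-n\log(a/n)\}/2$. The variables $c_l\sim\chi^2_m$ and $a_l\sim\chi^2_{n-m}$, with $m=|F|+l-1$, are all independent. First, $E\exp(tc_l/2)=(1-t)^{-m/2}$.

Next, the substitution $a=ne^y$ gives $E\exp\{t\phi(a_l)\}=K\{(1-t)n\}/K(n)$, where

$$K(\nu)=\int\exp\Big\{-\frac{my}2-\frac\nu2(e^y-1-y)\Big\}dy=e^{\nu/2}\Big(\frac\nu2\Big)^{-(\nu-m)/2}\Gamma\Big(\frac{\nu-m}2\Big).$$

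By Stirling's formula, $K(\nu)$ is within constant factors of

$$(\nu-m)^{-1/2}e^{m/2}(1-m/\nu)^{(\nu-m)/2}.$$

The last factor lies in $[e^{-m/2},1]$, so the ratio is at most $C_te^{m/2}$. Multiplying over $l$ proves the lemma. $\square$

### Proof of Proposition 1

For $j\notin H$,

$$g(H)-g(H\cup\{j\})=\tfrac n2\log(1+b_j^TV_{H\cup\{j\}}^{-1}b_j),$$

which increases with $H$. Hence $g$ is submodular. If $H_1$ minimizes $f_{\mu_1}$, then for every $H$,

$$g(H)-g(H\cup H_1)\ge g(H\cap H_1)-g(H_1)\ge\mu_1|H_1\setminus H|.\tag{A5}$$

It follows that

$$f_\mu(H)-f_\mu(H\cup H_1)\ge(\mu_1-\mu)|H_1\setminus H|.\tag{A6}$$

If $\mu\le\mu_1$ and $H$ minimizes $f_\mu$, then so does $H\cup H_1$. This proves (i).

For (ii), let $H=\mathcal D_m$ and $y_j=b_j^TV_H^{-1}b_j$. Adding $j\notin H$ cannot lower the criterion, so $my_j\le-m\log(1-y_j)\le2\lambda$. Removing $j\in H$ cannot lower it either, so $my_j>m\log(1+y_j)\ge2\lambda$.

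For (iii), let $\zeta_j$ be independent standard normal variables. The left-hand side of (A5) is $n$ times the mutual information between $(\zeta_j)$ and $\sum_{j\in H_1\setminus H}\zeta_jb_j+N(0,V_{H\cup H_1})$. A linear map of the latter vector cannot increase this information. The outer inequality in (A5) thus remains true when $H_1$ minimizes the criterion for the reduced responses. Now apply (A6) with $\mu=\mu_1$. $\square$

### Proof of Theorem 1

Let $H_0=\mathcal D_{(1+\eta)n}$, which minimizes $f_{\mu_0}$ for $\mu_0=\lambda/(1+\eta)$. Reveal the restriction of $\pi$ to $H_0$. Let $E'$ average over a uniformly random injection $\pi'$ that agrees with $\pi$ on $H_0$, and let $\Lambda(\pi')$ be the density of $Y$ given $X$ under $\pi'$. Define

$$k(\pi')=|\pi'(U)\cap\mathcal N|,\qquad Z=E'\Lambda(\pi'),\qquad Z_k=E'[\Lambda(\pi')1\{k(\pi')=k\}].$$

A draw $\pi'$ from the posterior has $k(\pi')=k$ with probability $Z_k/Z$. We bound the denominator and the numerator in turn.

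*The denominator.* Let $V=V_{H_0}$. Let $\bar q$ be the density of $Y$ under which the rows of $Y-\sum_{j\in H_0}X_{\cdot,\pi(j)}b_j^T$ are independent $N(0,V)$ vectors. It involves only $X$ and the revealed positions, and given these $Y$ has density $Z$. Hence $E(\bar q/Z)=1$, and $Z\ge e^{-s}\bar q$ with probability tending to one.

Put $\vartheta_j=n^{1/2}V^{-1/2}b_j$. Proposition 1(ii) gives $|\vartheta_j|^2\le2\lambda$ for $j\in U$, so

$$n\operatorname{tr}(I-V^{-1})=\sum_{j\in U}|\vartheta_j|^2\le2s\lambda.$$

Given $\pi$, the variable $2\{\log(q_*/\bar q)-g(H_0)\}$ is a sum of $n$ independent copies of

$$u^TV^{-1}u+2u^TV^{-1}e-e^T(I-V^{-1})e.$$

Here $e\sim N(0,I)$ is the error, and $u$ is the independent contribution of the effects in $U$, with $\operatorname{cov}(u)\preceq\kappa(V-I)$. Each of the three terms has variance at most $C\operatorname{tr}(I-V^{-1})$, so the sum has variance $O(sL)$. Its mean is

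$$\sum_{j,j'\in U}\Sigma_{\pi(j),\pi(j')}\vartheta_j^T\vartheta_{j'}-\sum_{j\in U}|\vartheta_j|^2 .$$

By (A2), replacing $\Sigma$ by $Q_\emptyset$ changes this by $o(sL)$. The labels outside $J$ then contribute $o(sL)$, as in (A3), and those in $J$ contribute $O(|J|L)$. Chebyshev's inequality now gives, with probability tending to one,

$$Z\ge q_*\exp\{-g(H_0)-o(sL)\}.\tag{A7}$$

*The numerator.* Write $F'=\pi'([s])$. The density $\Lambda(\pi')$ depends on $X$ only through $X_{F'}$, so $E\{\Lambda(\pi')/q_{F'}\mid\pi\}=1$ for each $\pi'$. By Markov's inequality, with probability at least $1-(s+1)e^{-s}$, for all $0\le k\le s$,

$$E'\Big[\frac{\Lambda(\pi')}{q_{F'}}1\{k(\pi')=k\}\Big]\le e^s\binom sk\Big(\frac{|\mathcal N|}{p-s}\Big)^k\le\exp\{-k\lambda+o(sL)\}.\tag{A8}$$

Suppose that $k(\pi')=k$. Clearly $H(F')\supset H_0$. The balls $N_j$ with $j\notin J\cup H_0$ are disjoint and miss $\pi(H_0)$, so $|H(F')\setminus H_0|\le k+|J|$. Since $H_0$ minimizes $f_{\mu_0}$,

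$$g\{H(F')\}\ge g(H_0)-\mu_0(k+|J|).$$

Lemmas A1(b) and A3, with $g(H_0)\le sL$, give $\ell(F')\ge g(H_0)-\mu_0k-o(sL)$ for all such $\pi'$. Together with (A7) and (A8), this shows that with probability tending to one,

$$Z_k/Z\le\exp\{-(\lambda-\mu_0)k+o(sL)\}\qquad(k=0,\dots,s).$$

*Conclusion.* Since $\lambda-\mu_0\ge cL$ and $k(\pi')\le s$, a posterior draw satisfies $E\,k(\pi')=o(s)$. Let $w_i$ be the posterior probability that $i\in\pi(U)$. Given the data and the revealed positions, $\pi$ and $\pi'$ are independent and identically distributed. Therefore

$$E\sum_iw_i^2=E|\pi(U)\cap\pi'(U)|\le E\,k(\pi')=o(s).$$

For any procedure, $E|\mathcal R\cap\pi(U)|=E\sum_{i\in\mathcal R}w_i$, and (4) follows from the Cauchy–Schwarz inequality.

Finally, $\mathrm{FDP}\le\alpha$ implies $|\mathcal R|\le s/(1-\alpha)$. Apply (4) to the procedure that reports $\mathcal R$ when this size bound holds and nothing otherwise. $\square$

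### Proof of Theorem 2

Put $\mu=\lambda+\eta L$ and $\mu_1=(1+2\eta/\beta)\lambda$. Then $\mu_1\ge\mu+\eta L$, and $\mathcal D_{n_-}$ minimizes $f_{\mu_1}$. Let $H_*$ minimize $f_\mu$, with value $f_*=O(sL)$. Minimizing (5) is the same as minimizing

$$\Phi(F)=\ell(F)-W_F+|F|\log(p^{1+\eta}/|F|).$$

The set $\pi(H_*\cup J)$ is feasible for large $p$, and $k\log(p^{1+\eta}/k)\le\mu k+s$ for every $k$. Lemmas A1(c) and A3 therefore give, with probability tending to one,

$$\Phi(\hat F)\le f_*+o(sL).\tag{A9}$$

For a feasible $F$, write $k_1=|F\cap\mathcal N|$, $k_0=|F\setminus\mathcal N|$ and $k=k_0+k_1$. Put

$$x'(F)=x(F\cap\mathcal N)+k_0\log(e^2p/k_0).$$

By (A4), $\sum_Fe^{-x'(F)}\le2e^{-s}$. Lemma A4 applies with $t=(1+\eta/2)^{-1}$, because $k+D\le\eta n/6\le(1-t)n/2$ for large $p$. Thus, with probability tending to one, every feasible $F$ satisfies

$$W_F\le(1+\eta/2)\{x'(F)+CD(k+D)\}\le k_0\log(p/k)+\tfrac12\eta Lk_0+o(L)(s+k).$$

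The second inequality uses Condition 3 and $k_0\log(k/k_0)\le k$. By (A1),

$$k_1\log(p/k)=k_1\lambda-k_1\log(k/k_1)-k_1\log(k_1/s)\ge k_1\lambda-o(L)k.$$

Write $H=H(F)$, $H'=H'(F)$ and $\bar g=(1-\kappa^{-1})g(H)+\kappa^{-1}g(H')$. Lemmas A1(b) and A3 now yield

$$\Phi(F)\ge\{1-o(1)\}\bar g+\mu k_1+\tfrac12\eta Lk_0-o(L)(s+k).\tag{A10}$$

Take $F=\hat F$. Comparing (A9) and (A10) shows first that $k=O(s)$ and $\bar g=O(sL)$, and then that

$$\bar g+\mu k_1+\tfrac12\eta Lk_0\le f_*+o(sL).$$

Let $v$ be the number of inactive covariates in $\hat F\cap\mathcal N$. The balls $N_j$ with $j\notin J$ are disjoint, so $|H|\le k_1+|J|$. Also $|H'|\le k_1-v+|J|$. Substitution gives

$$(1-\kappa^{-1})\{f_\mu(H)-f_*\}+\kappa^{-1}\{f_\mu(H')-f_*\}+\kappa^{-1}\mu v+\tfrac12\eta Lk_0\le o(sL).$$

All four terms are nonnegative. Hence $|\hat F\setminus\mathcal H_1|=v+k_0=o(s)$ and $f_\mu(H')-f_*=o(sL)$. By (A6), the latter implies $|\mathcal D_{n_-}\setminus H'|=o(s)$. Since $H'=J\cup\pi^{-1}(\hat F)$ and $|J|=o(s)$, the theorem follows. $\square$

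### Proof of Theorem 3

We use two standard Gaussian bounds (Davidson & Szarek, 2001).

- An $a$-Lipschitz function of a standard normal vector exceeds its mean by more than $a(2x)^{1/2}$ with probability at most $e^{-x}$.
- For $k\le m$, the singular values of an $m\times k$ standard normal matrix lie within $k^{1/2}+(2x)^{1/2}$ of $m^{1/2}$, with probability at least $1-2e^{-x}$.

Keep $\mu$ and $\mu_1$ as above, and put $\theta_j=n^{1/2}b_j$. By Condition 4, $\sum_j|\theta_j|^2=O(sL)=O(n)$. All the matrices $V_H$ and $I+C_F$ therefore have eigenvalues in $[1,C]$. The assertions below hold with probability tending to one.

Call $j$ *spoiled* for $F$ if $\pi(j)\notin F$ and $j$ is not clean. Call a random set $F$ *good* if

$$|F|=O(s),\qquad|F\setminus\mathcal N|=o(s),\qquad\sum_{j\text{ spoiled}}|\theta_j|^2=o(sL).$$

The empty set is good, because $\max_j\mathrm{pr}(j\in J)\to0$.

Given $\pi$, by (A4), only $\exp\{o(sL)\}$ sets satisfy the first two bounds. Consider an inequality that fails with probability $O(pe^{-x})$ for each deterministic $F$. By a union bound it holds for a good random $F$, with some $x=o(sL)=o(n)$. This accounts for the reuse of the data.

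*The statistics at a good set.* Fix $F$ and write $H=\pi^{-1}(F)$ and $R=R_F$. Let $Y^\circ$ and $X^\circ$ be the population residuals of $Y$ and $X_{F^c}$ after regression on $X_F$. Then $R=(I-\Pi_F)Y^\circ$, and $R^TR$ is Wishart with $n-|F|$ degrees of freedom and scale $I+C_F$. For good $F$, the singular value bound and (A3) give

$$R^TR/n=I+C_F+o(1)=V_H+o(1).\tag{A11}$$

The population inverse regression is

$$X^\circ=Y^\circ(I+C_F)^{-1}S^T+\Xi,\qquad S=(\Omega_{F^c,F^c})^{-1}B_{F^c}.$$

The matrix $\Xi$ is independent of $(X_F,Y^\circ)$, and its rows have covariance at most $\Sigma_{F^c,F^c}$. Thus $T_i=|z_i|^2$, where

$$z_i=(R^TR)^{-1/2}R^TX_{\cdot,i}=(R^TR)^{1/2}(I+C_F)^{-1}S_{i,\cdot}^T+\xi_i.$$

The matrix with columns $\xi_i$ has $D$ independent normal rows, each with the covariance of a row of $\Xi$.

Set $m_i=\Sigma_{i,\pi(j)}V_H^{-1/2}\theta_j$ if $i\in N_j$ for a clean $j$, and $m_i=0$ otherwise. Then $\sum_i|m_i|^2=O(sL)$, and for good $F$,

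$$\sum_{i\notin F}|z_i-\xi_i-m_i|^2=o(sL).\tag{A12}$$

To see this, use (A11), replace $(\Omega_{F^c,F^c})^{-1}$ by $Q_F$ using (A2), and delete the spoiled rows of $B$. Each step causes a total squared error $o(sL)$. For clean $j$, column $\pi(j)$ of $Q_F$ coincides with that of $Q_\emptyset$. These columns have disjoint supports $N_j$, and each is within $o(1)$ of the corresponding column of $\Sigma$. This proves (A12).

For a set $\mathcal I$ of covariates and $a\ge0$, the function $\{\sum_{i\in\mathcal I}(|\xi_i|-a)_+^2\}^{1/2}$ is $\kappa^{1/2}$-Lipschitz in the underlying standard normal variables. Its second moment is at most $C|\mathcal I|(1+a)^De^{-a^2/2}$. Apply the concentration bound with the following two choices:

- $\mathcal I=F^c$ and $a^2=a_k^2=2\log(p/k)+\eta L$, for each $k\in[p]$;
- $\mathcal I=\mathcal N\setminus F$ and $a^2=4\log(|\mathcal N|/s)=o(L)$.

The second moments are at most $k$ and $Cs$, respectively. With $e_i=z_i-m_i$, it follows from (A12) that

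$$\sum_{i\notin F}(|e_i|-a_k)_+^2\le Ck+o(sL)\qquad(k=1,\dots,p),\tag{A13}$$

$$\max_{\mathcal I\subset\mathcal N\setminus F,\ |\mathcal I|\le2s}\ \sum_{i\in\mathcal I}|e_i|^2=o(sL).\tag{A14}$$

*Step 2 preserves goodness.* Suppose that Step 2 adds $k\ge1$ covariates to a good $F$, giving $F^+$. Each has $|z_i|^2>a_k^2+\eta L$, and therefore

$$cL^{1/2}\le(|e_i|-a_k)_++|m_i|.$$

Square this and sum over the added covariates. By (A13), $k=O(s)$. Summing only over those outside $\mathcal N$, where $m_i=0$, shows that these number $o(s)$.

A newly spoiled label $j$ was clean for $F$, and some $i\in N_j$ was added while $\pi(j)$ was not. Hence $|z_i|\ge|z_{\pi(j)}|$. Condition 2 implies $|\Sigma_{i,\pi(j)}|\le1-1/\kappa$, so

$$|m_{\pi(j)}|/\kappa\le|e_i|+|e_{\pi(j)}|.$$

By (A14), the newly spoiled labels have $\sum|\theta_j|^2=o(sL)$. Thus $F^+$ is good.

By induction, the sets obtained in any fixed number of passes are good. By (A11), the total decrease of $\log\det(R_F^TR_F)$ over these passes is at most $\log\det V_\emptyset+o(1)=O(1)$. The algorithm therefore reaches Step 4 after a bounded number of passes.

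*The last pass.* Let it take $F$ to $F^+$, and put $H=\pi^{-1}(F)$ and $H^+=\pi^{-1}(F^+)$. Since $V_{H^+}\preceq V_H$, the stopping rule and (A11) give $V_{H^+}\succeq e^{-\eta/8-o(1)}V_H$. Define

$$\mathcal E=\{j\notin H^+:\theta_j^TV_H^{-1}\theta_j>2\mu+\eta L\}.$$

By the rule in Step 2, every covariate not added has $T_i\le4L$, and at most $s/L$ of them have $T_i>2\mu+2\log L$. Apart from these exceptions, each $j\in\mathcal E$ that is clean for $F$ has $|e_{\pi(j)}|\ge c|m_{\pi(j)}|$. The exceptions satisfy $|m_{\pi(j)}|^2\le8L+2|e_{\pi(j)}|^2$. The remaining labels in $\mathcal E$ are spoiled. By (A14) and the goodness of $F$,

$$\sum_{j\in\mathcal E}|\theta_j|^2=o(sL).$$

Hence $|\mathcal E|=o(s)$, and $\bar H=H^+\cup\mathcal E$ satisfies $V_{\bar H}=V_{H^+}+o(1)$. For $j\notin\bar H$,

$$\theta_j^TV_{\bar H}^{-1}\theta_j\le e^{\eta/8+o(1)}(2\mu+\eta L)\le2\mu+2\eta L\le2\mu_1,$$

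where we used $2\mu+\eta L\le5L$ and $5(e^{\eta/8}-1)<\eta$. This says that $\mathcal T_{n_-}(\bar H)\subset\bar H$. Therefore $\mathcal A_{n_-}\subset\bar H$, and $|\mathcal A_{n_-}\setminus H^+|=o(s)$.

*Step 4.* Now write $F$ for the final set, which is good. We have

$$\hat B-B_F=\Sigma_{F,F}^{-1}\Sigma_{F,F^c}B_{F^c}+(X_F^TX_F)^{-1}X_F^TY^\circ.$$

In $\Sigma_{F,F^c}B_{F^c}$, replace $\Sigma$ by $Q_\emptyset$ and delete the spoiled rows. What remains is zero, so the first term has squared norm $o(sL/n)$. The Gaussian bounds give $X_F^TX_F\succeq nI/(2\kappa)$ and $|\Pi_FY^\circ|^2=o(sL)$, so the second term also has squared norm $o(sL/n)$. For each fixed $c>0$, only $o(s)$ rows therefore have $n|\hat B_{i,\cdot}-B_{i,\cdot}|^2>cL$.

By (A11), $\hat V=V_{\bar H}+o(1)$. Step 4 thus retains only $o(s)$ inactive covariates. On the other hand, every $j\in\mathcal A_{n_-}$ satisfies

$$\theta_j^TV_{\bar H}^{-1}\theta_j\ge\theta_j^TV_{\mathcal A_{n_-}}^{-1}\theta_j>2\mu_1\ge4\eta L,$$

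so Step 4 discards only $o(s)$ of these. $\square$

### Proof of Theorem 4

Let $\omega_i$ be the selection indicator of column $i$ minus that of its copy. The distribution (6) is invariant under swapping any covariates with their copies, and $\tilde X$ is independent of $Y$ given $X$. Both procedures treat the $2p$ columns symmetrically, so a swap reverses the signs of the corresponding $\omega_i$ and leaves the others unchanged.

Under these three properties, Candès et al. (2018, Theorem 3.4) show that the rule $\{i:\omega_i\ge t\}$ has false discovery rate at most $\alpha$. Here $t$ is the smallest positive value of $|\omega_i|$ for which

$$1+|\{i:\omega_i\le-t\}|\le\alpha|\{i:\omega_i\ge t\}|,$$

and $t=\infty$ if there is none. As $\omega_i\in\{-1,0,1\}$, this is our rule.

It remains to check the asymptotic conclusions. Matrix (6) has unit diagonal and eigenvalues in $[1/\kappa,2\kappa]$. Its inverse has blocks

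$$\{\Omega(2I-c_0\Omega)^{-1}\pm c_0^{-1}I\}/2.$$

Since $\|c_0\Omega\|=1$, the series for $(2I-c_0\Omega)^{-1}$ converges geometrically. Truncating it at a slowly increasing order and replacing $\Omega$ by $\Omega^0$ verifies Condition 2 for (6).

The proofs of Theorems 2 and 3 use the distribution of $\pi$ only through $\max_j\mathrm{pr}(j\in J)\to0$. This remains true when the effects are placed among the first $p$ of the $2p$ columns. Doubling the number of columns adds $k_0\log2$ to $x'(F)$ and changes only constants in (A13). Both theorems therefore apply to the augmented design, in which every copy is inactive.

In particular, only $o_p(s)$ copies are selected, so $\mathcal R_+$ satisfies the same conclusions. If nothing is reported, then $|\mathcal R_+|<(1+|\mathcal R_-|)/\alpha=o_p(s)$, so the conclusions hold in that case too. $\square$

### Proof of Corollary 1

The function $xG'_{D+2}(x)-G_{D+2}(x)$ is maximized at the mode $x=D$ of the $\chi^2_{D+2}$ density. By (7), $\{1+\rho G_{D+2}(x)\}/x$ is therefore strictly decreasing from infinity to zero. Hence (8) has a unique root $x(\tau)$, which is continuous in $\tau$.

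Write $b_j=(\rho/s)^{1/2}\zeta_j$, where $\zeta_1,\zeta_2,\dots$ are independent $N(0,I)$ vectors, and let $m/(2s\lambda)\to\tau'>0$. We have

$$E\{\zeta_1\zeta_1^T1(|\zeta_1|^2\le y)\}=G_{D+2}(y)I.$$

By the strong law of large numbers and monotonicity in $y$, the following holds almost surely. Whenever $V_H\to vI$,

$$|\mathcal T_m(H)|/s\to1-G_D\{v/(\tau'\rho)\},\qquad V_{\mathcal T_m(H)}\to[1+\rho G_{D+2}\{v/(\tau'\rho)\}]I.$$

The iterates of $\mathcal T_m$ from $\emptyset$ lie inside $\mathcal A_m$, and those from $[s]$ contain the fixed point $\mathcal D_m$. The corresponding scalar iterations start at $v=1+\rho$ and $v=1$. Both are monotone, so both converge to the unique fixed point $v=\tau'\rho x(\tau')$. Letting first $p$ and then the number of iterations tend to infinity gives

$$\lim|\mathcal A_m|/s=\lim|\mathcal D_m|/s=1-G_D\{x(\tau')\}>0.$$

Condition 4 also holds almost surely. Conditionally on $(\zeta_j)$, apply Theorem 3, and apply (4) to the procedure truncated at size $s/(1-\alpha)$. Taking $\eta$ small and using the continuity of $x(\cdot)$ proves both claims. $\square$
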